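\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{corol}[theorem]{\sc Corollary}
\theoremstyle{definition}
\newtheorem{examp}[theorem]{\sc Example}
\newtheorem{remk}[theorem]{\sc Remark}
\numberwithin{equation}{section}
\newcommand{\al}{\alpha}
\newcommand{\Et}{\tilde{E}_0^s}

\begin{document}
\title{On the $P_0$-Property of Semimonotone Star Matrices:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article, we give a short proof of a theorem of Jana, Das and Sinha: an $\Et$-matrix is in $P_0$ whenever each of its principal pivot transforms is almost $E$ or completely $\Et$. The proof needs only Jacobi's determinant identity and the definition of a semimonotone star ($E_0^s$) matrix, applied to the vector of ones and to one unit vector. It uses no existence theorem for the linear complementarity problem, no structure theorem for $N_0$-matrices and no degree theory. It also shows that $\Et$ may be replaced throughout by the larger class $E_0^s$. The accompanying statements on full semimonotonicity and Lemke's algorithm are recovered.\\

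\noindent{\bf Keywords:} Semimonotone star matrix, $P_0$-matrix, principal pivot transform, linear complementarity problem, Lemke's algorithm.\\

\noindent{\bf AMS subject classifications:} 90C33, 15A15.
\end{abstract}

\section{Introduction}
Semimonotone star ($E_0^s$) matrices were introduced by Jana, Das and Sinha \cite{jds}. They are the semimonotone matrices of Eaves \cite{eaves} that satisfy the star condition, which Gowda \cite{gowda} had studied for copositive matrices. The main theorem of \cite{jds} concerns a subclass $\Et$ and its principal pivot transforms (PPTs). All the classes in its statement are defined in Section 2.

\begin{theorem}[{\cite[Theorem 4.20]{jds}}]\label{main}
If $A\in R^{n\times n}$ is an $\Et$-matrix and each legitimate PPT of $A$ is almost $E$ or completely $\Et$, then $A\in P_0$.
\end{theorem}

Results of this kind go back to Stone's conjecture $E_0^f\cap Q_0\subseteq P_0$ on the fully semimonotone matrices of Cottle and Stone \cite{cs}. Murthy and Parthasarathy \cite{mp} described the block structure of nonsingular semimonotone $N_0$-matrices and proved the conjecture for matrices whose proper principal minors are nonnegative. Mohan, Neogy and Das \cite{mnd} proved it for the Doverspike class, and Das \cite{das} obtained the $P_0$-property for further PPT based classes. In recent preprints, Cao \cite{cao} settles the orders $n\le 6$, and Miri and Effati \cite{me} prove the whole conjecture by degree theory and the geometry of complementary cones.

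The argument in \cite{jds} follows Das and also passes through the class $Q_0$. It shows that $\Et$ lies in Eaves's class $L$, and then invokes two existence theorems: $L$-matrices are in $Q_0$, and strictly semimonotone matrices are completely $Q$. Next it asserts, without details, that the proper principal submatrices of $A$ are in $P_0$. Finally it excludes $\det A<0$, treating only the case in which $A^{-1}$ is almost $E$. (Our numbering and comments refer to the arXiv version.) An appeal to \cite{mp} or \cite{me} for the missing steps would require both the $Q_0$-property and the $E_0^f$-property, in addition to the proofs in those papers.

The linear complementarity problem behind these classes is the following. For $A\in R^{n\times n}$ and $q\in R^n$, LCP$(q,A)$ asks for $z\in R^n$ with
\begin{equation}\label{feas}
z\ge 0,\qquad q+Az\ge 0,
\end{equation}
\begin{equation}\label{comp}
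z^T(q+Az)=0.
\end{equation}
We write FEA$(q,A)$ for the set defined by (\ref{feas}), and SOL$(q,A)$ for the set defined by (\ref{feas}) and (\ref{comp}). In this article, we show that the solvability of this problem plays no part in Theorem \ref{main}. It is enough to invert a minimal principal submatrix with negative determinant and to look at one row of the inverse.

The article is arranged as follows. Section 2 contains the definitions and Jacobi's identity. In Section 3, we prove Theorem \ref{main} in a stronger form and give two examples. Section 4 treats Lemke's algorithm and is not needed for Theorem \ref{main}.

\section{Preliminaries}
All matrices are real and vector inequalities are componentwise. The vector of ones is $e$ and the $i$th unit vector is $e_i$. For $\al,\beta\subseteq\{1,\ldots,n\}$, we write $\bar\al$ for the complement of $\al$, and $A_{\al\beta}$ for the submatrix with rows in $\al$ and columns in $\beta$. Submatrices keep their original indices, and the empty matrix has determinant $1$. When $\det A_{\al\al}\ne0$, the {\it legitimate PPT} of $A$ with respect to $\al$ is
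$$
M=\left[\begin{array}{cc}
(A_{\al\al})^{-1} & -(A_{\al\al})^{-1}A_{\al\bar\al}\\
A_{\bar\al\al}(A_{\al\al})^{-1} & A_{\bar\al\bar\al}-A_{\bar\al\al}(A_{\al\al})^{-1}A_{\al\bar\al}
\end{array}\right].
$$
Our proof uses only the block $M_{\al\al}=(A_{\al\al})^{-1}$.

A matrix $A\in R^{n\times n}$ is called
\begin{itemize}
\item[$-$] a {\it $P_0$ ($N_0$)-matrix} if $\det A_{\al\al}\ge0$ ($\le0$) for every nonempty $\al$.
\item[$-$] {\it semimonotone} ($E_0$) if each $0\ne x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$.
\item[$-$] {\it strictly semimonotone} ($E$) if the same holds with $(Ax)_i>0$.
\item[$-$] {\it almost $E$} if its principal submatrices of order $n-1$ are in $E$ but $A\notin E$.
\item[$-$] {\it semimonotone star} ($E_0^s$) if $A\in E_0$ and
$$x\ge0,\quad Ax\ge0,\quad x^TAx=0\quad\Longrightarrow\quad A^Tx\le0.$$
\item[$-$] an {\it $\Et$-matrix} if $A\in E_0^s$ and, for all $x\in\mathrm{SOL}(0,A)$ and all $i$, $(Ax)_i=0$ implies $(A^Tx)_i=0$.
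\item[$-$] {\it completely $E_0^s$ (completely $\Et$)} if every principal submatrix, including $A$, is in $E_0^s$ ($\Et$).
\item[$-$] {\it fully semimonotone} ($E_0^f$) if all its legitimate PPTs are in $E_0$.
\item[$-$] a {\it $Q_0$-matrix} if $\mathrm{SOL}(q,A)\ne\emptyset$ whenever $\mathrm{FEA}(q,A)\ne\emptyset$.
\end{itemize}

We need one classical identity, and we recall its usual proof.

\begin{lemma}[Jacobi]\label{jacobi}
If $C$ is nonsingular and $B=C^{-1}$, then $\det C\cdot\det B_{\beta\beta}=\det C_{\bar\beta\bar\beta}$ for every index set $\beta$.
\end{lemma}
\begin{proof}
Let the $j$th column of $X$ be $Be_j$ for $j\in\beta$ and $e_j$ otherwise. Then the $j$th column of $CX$ is $e_j$ for $j\in\beta$ and $Ce_j$ otherwise. Expansion along the unit columns gives $\det X=\det B_{\beta\beta}$ and $\det (CX)=\det C_{\bar\beta\bar\beta}$.
\end{proof}

\section{Principal minors under $E_0^s$-property}
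We prove the following theorem, whose hypothesis does not involve $\Et$.

\begin{theorem}\label{strong}
Let $A\in R^{n\times n}$. Suppose that each legitimate PPT of $A$ has all diagonal entries positive or is completely $E_0^s$. Then $A\in P_0$.
\end{theorem}
\begin{proof}
Suppose not, and choose a minimal set $\al$ with $\det A_{\al\al}<0$. Let $M$ be the PPT with respect to $\al$, and let $B=M_{\al\al}=(A_{\al\al})^{-1}$. By Lemma \ref{jacobi} and minimality,
\begin{equation}\label{minors}
\det B_{\beta\beta}=\frac{\det A_{\al\setminus\beta,\,\al\setminus\beta}}{\det A_{\al\al}}\le0\qquad(\emptyset\ne\beta\subseteq\al).
\end{equation}
In particular the diagonal entries of $B$ are nonpositive. So $M$ must be completely $E_0^s$, and hence so is $B$.

Semimonotonicity of $B$, applied to $e$, gives a row $i$ with nonnegative sum. This row is nonzero because $B$ is invertible, so it has an entry $b_{ij}>0$. Semimonotonicity applied to $e_i$ gives $b_{ii}\ge0$. Thus $b_{ii}=0$ and $j\ne i$. For $\beta=\{i,j\}$, inequality (\ref{minors}) reads $-b_{ij}b_{ji}\le0$, so $b_{ji}\ge0$. Listing the index $i$ first, we obtain
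$$
B_{\beta\beta}\,e_i=\begin{bmatrix}0\\ b_{ji}\end{bmatrix}\ge0,\qquad
e_i^TB_{\beta\beta}\,e_i=0,\qquad
(B_{\beta\beta})^Te_i=\begin{bmatrix}0\\ b_{ij}\end{bmatrix}\not\le0 .
$$
This contradicts $B_{\beta\beta}\in E_0^s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $n=1$, then $A\in E_0$ gives $a_{11}\ge0$. Let $n\ge2$. Each diagonal entry of an almost $E$ matrix lies in a principal submatrix belonging to $E$, and is therefore positive (apply the definition of $E$ to a unit vector). Since $\Et\subseteq E_0^s$, Theorem \ref{strong} applies.
\end{proof}

The same deduction proves Theorem \ref{main} with $E_0^s$ in place of both occurrences of $\Et$. The standard inclusion $P_0\subseteq E_0^f$ \cite{cps} now gives the other conclusion announced in \cite{jds}.

\begin{corol}
Under the hypothesis of Theorem \ref{main} or Theorem \ref{strong}, $A\in E_0^f$.
\end{corol}

\begin{remk}
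Inverting a matrix to obtain (\ref{minors}) is a standard step, found in \cite{cao,das,jds,mp}. The idea of examining the $2\times2$ principal submatrices of all PPTs appears in the characterization of sufficient matrices by Cottle and Guu \cite{cg}. Our last display parallels \cite[Theorem 2.9]{mp}: if a matrix in $E_0\cap Q_0$ has $b_{ii}=0$ and $b_{ij}>0$, then its $i$th column has a negative entry. No result of these papers is used above. The simplification comes from two observations. The row sum produces a positive entry without any structure theorem for $B$, and the star condition excludes that entry without any appeal to $Q_0$.
\end{remk}

The following example shows that Theorem \ref{strong} covers more matrices than Theorem \ref{main}.

\begin{examp}
Consider $A=\left[\begin{array}{rr}0&-1\\0&1\end{array}\right]$. The legitimate pivot sets are $\emptyset$ and $\{2\}$, and both return $A$. Let $0\ne x\ge0$. If $x_2>0$ then $(Ax)_2>0$, and otherwise $Ax=0$. So $A\in E_0$. Also $Ax\ge0$ forces $x_2=0$, and then $A^Tx=(0,-x_1)^T\le0$. Since $[0]$ and $[1]$ are in $E_0^s$, the matrix $A$ is completely $E_0^s$. However $Ae_1=0$ and $A^Te_1\ne0$, so $A\notin\Et$.
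\end{examp}

The word ``completely'' cannot be deleted from Theorem \ref{strong}. We show this with a signed cycle of the kind studied in \cite{cao}.

\begin{examp}
Consider
$$
A=\left[\begin{array}{rrrr}0&1&0&0\\0&0&-1&0\\0&0&0&1\\-1&0&0&0\end{array}\right],\qquad
Ax=\left[\begin{array}{r}x_2\\-x_3\\x_4\\-x_1\end{array}\right],\qquad
A^Tx=\left[\begin{array}{r}-x_4\\x_1\\-x_2\\x_3\end{array}\right].
$$
Every nonempty proper principal submatrix has a zero row, so the only legitimate PPTs are $A$ and $A^{-1}=A^T$. Let $0\ne x\ge0$. If $x_1>0$ or $x_3>0$, that index meets the condition defining $E_0$. Otherwise $Ax\ge0$. Hence $A\in E_0$. Moreover $Ax\ge0$ forces $x_1=x_3=0$, and then $A^Tx\le0$. Thus $A\in E_0^s$. Exchanging the roles of the odd and even indices gives $A^T\in E_0^s$. However $\det A=-1$.
\end{examp}

\section{Lemke's algorithm under $\Et$-property}
Jana, Das and Sinha also conclude that Lemke's algorithm \cite{lemke} processes LCP$(q,A)$ for $A\in\Et\cap P_0$, and in particular for the matrices of Theorem \ref{main}. The $P_0$-property is not needed here, as one sees by combining their inclusion $\Et\subseteq L$ with the work of Eaves \cite{eaves}. For the reader's convenience we write out the ray argument of Lemke and Eaves, which is very short for this class.

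We use the following termination property, valid for every square matrix \cite[Section 4.4]{cps}. With a covering vector $d>0$ and lexicographic pivoting, the algorithm stops after finitely many steps, at a solution or on a secondary ray. In the second case it provides vectors $z,w,x,u\ge0$ with $x\ne0$, and scalars $t,s\ge0$, such that
\begin{equation}\label{ray}
w=q+td+Az,\qquad u=sd+Ax,\qquad (z+x)^T(w+u)=0.
\end{equation}

\begin{theorem}
Let $A\in R^{n\times n}\cap\Et$ and $q\in R^n$. Then Lemke's algorithm finds a solution of LCP$(q,A)$ or shows that $\mathrm{FEA}(q,A)=\emptyset$.
\end{theorem}
\begin{proof}
Suppose the algorithm ends with (\ref{ray}). If $t=0$ then $z$ is a solution, so let $t>0$. Choose $i$ with $x_i>0$ and $(Ax)_i\ge0$. Then $0=u_i\ge sd_i$, so $s=0$. Hence $u=Ax$ and $x\in\mathrm{SOL}(0,A)$, which gives $A^Tx\le0$.

If $z_j>0$, then $(Ax)_j=u_j=0$, and so $(A^Tx)_j=0$ by the $\Et$-property. Therefore $x^TAz=0$, and $x^Tw=0$ becomes $x^Tq=-t\,x^Td<0$. It follows that $x^T(q+Ay)<0$ for every $y\ge0$. Hence $\mathrm{FEA}(q,A)=\emptyset$.
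\end{proof}

\section{Concluding remark}
In this article, we have derived the $P_0$-theorem of Jana, Das and Sinha from one elementary fact: a nonsingular completely $E_0^s$-matrix has a positive principal minor of order one or two. The star condition is used only for unit vectors and $2\times2$ principal submatrices. The additional condition that defines $\Et$ is not needed for the $P_0$-property, and enters only in the analysis of Lemke's algorithm.

\end{document}
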